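# Approximating the $L_\infty$-Nearest Tree When the Known Distances Form a Triangulated Graph

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Divide-and-conquer methods in phylogenetics estimate trees on overlapping sets of taxa and then merge them. In the Disk-Covering Method these sets are the maximal cliques of a triangulated graph, and on such a cover error-free weighted subtrees are easy to merge. We ask how well this can be done in the presence of error. Given distances on the edges of a triangulated graph with $n$ vertices, we seek an edge-weighted tree that minimizes the largest deviation from them. We give a polynomial time $O(\log n)$-approximation algorithm, and improve the ratio to $O(\log n/\log\log n)$ when any two maximal cliques share a bounded number of taxa. Even if they share at most four, no constant ratio is achievable in polynomial time unless P = NP, and no ratio $o(\log n/\log\log n)$ is achievable under the Exponential Time Hypothesis. Under that hypothesis, the best ratio is therefore determined up to a constant for bounded overlap, and up to a factor $O(\log\log n)$ in general.

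**Key words:** phylogenetic trees, supertrees, chordal graphs, tree metrics, matrix completion, approximation algorithms.

## 1. INTRODUCTION

A distance-based reconstruction of an evolutionary tree looks for an edge-weighted tree whose path lengths are close to a matrix of estimated distances. When every entry of the matrix is used, the algorithm of Agarwala *et al.* (1999) finds a tree whose largest error is at most three times the optimum. Often, however, some entries are unreliable or were never measured. If an arbitrary set of entries is missing, it is NP-complete to decide whether the rest fit a tree exactly (Farach *et al.*, 1995). No approximation ratio is then achievable in polynomial time unless P = NP.

The Disk-Covering Method (DCM) of Huson *et al.* (1999) works between these extremes. It arranges for the distances in use to form a *triangulated* graph, runs a base method on each maximal clique, and merges the results. Triangulation is what makes the merger tractable: correct subtrees yield the correct topology, provided the cliques contain the short quartets of the tree. One of the base methods in that paper is the algorithm of Agarwala *et al.* The combination performed well in simulations, but no guarantee was proved for it.

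This suggests a question that, to our knowledge, has not been studied. *Does the approximation guarantee survive the division into cliques?* That is, can a nearly optimal tree be fitted to distances that are given only on the edges of a triangulated graph, by any merging procedure whatever?

We show that the guarantee survives with a logarithmic loss and that, under standard complexity assumptions, nearly all of this loss is necessary. First, on every triangulated graph the optimum can be approximated within a factor of $89+88\ln n$ (Theorem 1). Nothing is assumed about the distances or about the tree. Second, if the maximal cliques have bounded pairwise intersections, the factor can be reduced to $O(\log n/\log\log n)$ (Theorem 2). Third, already for intersections of size four, every constant factor is NP-hard, and the bound of Theorem 2 is optimal up to a constant under the Exponential Time Hypothesis (Theorem 3). The same orders of approximation hold for the problem of merging given edge-weighted subtrees (Corollary 2).

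Section 2 gives the definitions and a lemma on gluing trees. Section 3 describes and analyzes the general algorithm, and Section 4 treats bounded overlap. Section 5 proves the lower bounds. Section 6 discusses related work and open problems.

## 2. BASICS

### 2.1. Additive matrices

**Definition 1.** *A* **weighted tree** *on a set of taxa is a tree with nonnegative edge weights in which each taxon labels its own leaf. A matrix is* **additive** *if it records the path lengths between the taxa of a weighted tree.*

We allow zero weights so that optima exist. They can be removed with an arbitrarily small change in the distances. Points interior to edges count as points of the tree, and $[x,y]$ denotes the path from $x$ to $y$.

The *three sums* of a matrix $D$ on four distinct taxa $i,j,k,l$ are
$$D_{ij}+D_{kl},\qquad D_{ik}+D_{jl},\qquad D_{il}+D_{jk}.$$
Their *spread* is the largest minus the smallest. The *four-point condition* says that the largest is attained at least twice. A symmetric nonnegative matrix with zero diagonal is additive if and only if it satisfies the triangle inequality and the four-point condition, and a tree can then be found in polynomial time (Buneman, 1971; Semple and Steel, 2003).

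### 2.2. Triangulated graphs

A graph is *triangulated* (or chordal) if every cycle of length at least four has a chord. A *junction tree* is a tree whose nodes are sets of taxa, called *bags*, such that the bags containing any one taxon form a connected subtree. The following facts are standard (Golumbic, 1980).

**Lemma 1.** *Let $G$ be a triangulated graph on $n$ vertices.*

1. *The vertices can be ordered so that the earlier neighbors of each vertex form a clique.*
2. *There are at most $n$ maximal cliques, and they are the bags of a junction tree, called a* **clique tree**. *Conversely, turning each bag of a junction tree into a clique gives a triangulated graph.*
3. *Each edge of a cycle forms a triangle with some other vertex of that cycle.*

*The ordering and a clique tree can be computed in polynomial time.*

**Definition 2.** *An instance of the* **triangulated nearest tree problem** *is a triangulated graph $G$ on $n$ taxa, with a nonnegative rational $d_{ij}$ on each edge. The* **error** *of an additive matrix $D$ is $\max_{ij\in E(G)}|D_{ij}-d_{ij}|$, and $\mathrm{OPT}$ is the least possible error. The* **overlap** *of $G$ is the largest number of taxa shared by two distinct maximal cliques.*

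### 2.3. Gluing trees

**Lemma 2.** *Suppose each bag $B$ of a rooted junction tree of height $h$ carries a weighted tree $T_B$. Suppose also that the trees of adjacent bags differ by at most $x$ on the distance between any two shared taxa. Then in polynomial time we can construct a weighted tree $T$ on all the taxa whose distances on each bag $B$ differ from those of $T_B$ by at most $5xh$.*

**Proof.** The *distortion* of a map between trees is the supremum of the amounts by which it changes distances. Let $B'$ be the parent of $B$, let $D$ and $D'$ be the matrices of $T_B$ and $T_{B'}$, and suppose that $S=B\cap B'$ is nonempty. Let $H$ be the subtree of $T_B$ spanned by $S$.

We first define a map $f:H\to T_{B'}$ that fixes $S$. Choose $r\in S$. For each $y\in H$ choose $a\in S$ with $y\in[r,a]$, taking $a=y$ if $y\in S$, and let $t$ be the distance from $r$ to $y$. For $y\notin S$, let $f(y)$ be a point of $[r,a]$ in $T_{B'}$ at distance $\min(t,D'_{ra})$ from $r$. In every case the distance from $r$ changes by at most $x$. The distance between points with coordinates $(a_1,t_1)$ and $(a_2,t_2)$ is
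$$\max\{\,|t_1-t_2|,\ t_1+t_2-D_{ra_1}-D_{ra_2}+D_{a_1a_2}\,\},$$
and the same formula holds in $T_{B'}$. Hence $f$ has distortion at most $5x$.

Now build $T$ from the root bag downward, together with maps $g_B:T_B\to T$ that fix the taxa. At the root, $g_B$ is the identity. At any other bag, put $g_B=g_{B'}\circ f$ on $H$. Each subtree of $T_B$ that hangs from a point $y\in H$ is copied, attached to $T$ at $g_B(y)$, and mapped by $g_B$ onto its copy. Its taxa are not yet in $T$, by the junction tree property. If $S$ is empty, attach a copy of all of $T_B$ anywhere.

Attachments do not change existing distances, and the distortion of $g_B$ exceeds that of $g_{B'}$ by at most $5x$. The maps need to be evaluated only at polynomially many points. ∎

Taking $x=0$ solves the error-free case.

**Corollary 1.** *If values on the edges of a triangulated graph are additive on each maximal clique, then they extend to an additive matrix, which can be found in polynomial time.*

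This corollary is not stable under error. Take taxa $b,c,a_1,\dots,a_m$ and cliques $\{b,c,a_i,a_{i+1}\}$, with
$$d_{bc}=4m,\qquad d_{ba_i}=4m+i,\qquad d_{ca_i}=4m-i,\qquad d_{a_ia_{i+1}}=2m .$$
Each clique is within $1/2$ of an additive matrix. Suppose an additive $D$ has error $x<(m-1)/2$. Then $D_{bc}+D_{a_ia_{i+1}}$ is strictly the smallest of its three sums, so $D_{ba_i}-D_{ca_i}$ does not depend on $i$. This forces $2(m-1)\le 4x$, a contradiction. Thus $\mathrm{OPT}$ can exceed the optimum of every clique by a factor of order $n$.

## 3. A LOGARITHMIC APPROXIMATION

The algorithm first solves a linear program that enforces every equality the data make evident. This removes the slow drift seen in the example above. It then assigns each taxon a depth below an imaginary root, and recovers a tree from these depths.

### 3.1. The linear program

**Definition 3.** *For $\varepsilon\ge0$, the system $\mathrm{LP}(\varepsilon)$ has a variable $\Delta_{ij}\ge0$ for each edge of $G$ and the following constraints.*

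- *$|\Delta_{ij}-d_{ij}|\le\varepsilon$ on each edge.*
- *$\Delta$ satisfies the triangle inequality on each triangle.*
- *On each four-clique where the sums of $d$ have spread greater than $4\varepsilon$, the two pairings with the largest $d$-sums have equal $\Delta$-sums. Ties are broken in a fixed way.*

*Let $\varepsilon_0$ be the least $\varepsilon$ for which $\mathrm{LP}(\varepsilon)$ is feasible.*

As $\varepsilon$ increases, equalities are dropped at $O(n^4)$ breakpoints. Hence $\varepsilon_0$ exists and is found by solving one linear program for each interval between breakpoints.

**Lemma 3.** *We have $\varepsilon_0\le\mathrm{OPT}$. If $\Delta$ solves $\mathrm{LP}(\varepsilon_0)$, then on every four-clique either $\Delta$ satisfies the four-point condition or its sums have spread at most $8\varepsilon_0$.*

**Proof.** Changing entries by at most $\varepsilon$ changes each sum by at most $2\varepsilon$. So if the spread under $d$ exceeds $4\varepsilon$, the pairing with the smallest $d$-sum cannot have the largest sum after the change. An additive matrix with error $\varepsilon$ therefore satisfies $\mathrm{LP}(\varepsilon)$. For the same reason, each equality imposed on $\Delta$ is an equality between its two largest sums. On the remaining four-cliques the spread of $\Delta$ is at most $4\varepsilon_0+4\varepsilon_0$. ∎

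### 3.2. The algorithm

If $\varepsilon_0=0$, then $d$ is additive on every clique and Corollary 1 applies. Otherwise set
$$R=44\,\varepsilon_0,\qquad L=R(1+\ln n).$$

- **Step 1: Solve the linear program.** Let $\Delta$ be a solution of $\mathrm{LP}(\varepsilon_0)$.
- **Step 2: Compute depths.** Process the taxa in the order of Lemma 1. Let $S$ be the set of earlier neighbors of the current taxon $b$. If $|S|\le1$, set $p_b=0$. Otherwise compute, to within $R/n^2$,
$$p_b=\min_{i\ne j\in S}\Big\{R\ln\big(e^{(p_i+\Delta_{bj})/R}+e^{(p_j+\Delta_{bi})/R}\big)-\Delta_{ij}\Big\}.\tag{1}$$
- **Step 3: Compute minimax paths.** Give each edge $xy$ the cost $\Delta_{xy}-p_x-p_y$. For each edge $ij$, let $U_{ij}$ be the minimum, over paths from $i$ to $j$ in $G$, of the largest cost on the path. Set $D_{ij}=U_{ij}+p_i+p_j+2L$.
- **Step 4: Extend.** Extend $D$ to an additive matrix by Corollary 1.

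The expression $R\ln(e^{x/R}+e^{y/R})$ equals $\max(x,y)+R\ln(1+e^{-|x-y|/R})$, so Step 2 takes polynomial time. With the plain maximum and additive data, (1) would give the depth of $b$ when it is attached to the subtree spanned by $S$. The smoothed maximum lets us maintain an invariant that does not deteriorate as taxa are added.

### 3.3. Adding one taxon

The next lemma is the main step. Its conclusion has the same constant $\mu$ as its hypothesis.

**Lemma 4.** *Let $|S|\ge2$, and let $\kappa$ be a symmetric matrix on $S$ that is zero on the diagonal and positive elsewhere. Let $w_i>0$ for $i\in S$, and let $\mu\ge1$. Assume:*

- *(a) On each triple of distinct taxa, either the largest of the three values of $\kappa$ is attained twice, or it is at most $6/5$ times the smallest.*
- *(b) $w_i\kappa_{jk}\le\mu(w_j\kappa_{ik}+w_k\kappa_{ij})$ for all distinct $i,j,k$.*
- *(c) $\kappa_{ij}\le w_i+w_j$ for all $i\neq j$, with equality for some pair.*

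*Then $w_j\le\mu(w_k+\kappa_{jk})$ for all $j\ne k$.*

**Proof.** Conditions (a) and (b), and the inequality in (c), also hold when indices coincide. From (a) we obtain
$$\kappa_{xz}>\kappa_{xy}\quad\Longrightarrow\quad\kappa_{xz}\le\kappa_{yz}+\tfrac15\min(\kappa_{xy},\kappa_{yz}).\tag{2}$$
Indeed, either $\kappa_{xz}\le\kappa_{yz}$, or $\kappa_{xz}$ is the unique largest value on the triple.

Choose $u\ne v$ with $w_u+w_v=\kappa_{uv}$ and $w_u\le w_v$, and fix $j\neq k$. Call $x$ a *witness* if $\max(w_x,\kappa_{jx})\le\kappa_{kx}$. If a witness exists, then (b) gives
$$w_j\le\mu\,\frac{w_k\kappa_{jx}+w_x\kappa_{jk}}{\kappa_{kx}}\le\mu(w_k+\kappa_{jk}),$$
as required. So assume there is none. We claim that
$$w_u\le\tfrac32w_k,\qquad \kappa_{ju}\le\kappa_{jk}+\tfrac15\kappa_{ku},\qquad \kappa_{jv}\le\kappa_{ju}+\tfrac15\kappa_{uv}.\tag{3}$$

*Case 1: $\kappa_{ku}\ge\frac56\kappa_{uv}$.* Then $\kappa_{ku}\ge\frac53w_u$, so $w_k\ge\kappa_{ku}-w_u\ge\frac23w_u$. Since $u$ is not a witness, $\kappa_{ju}>\kappa_{ku}$, and (2) gives the second inequality. If $\kappa_{jv}>\kappa_{uv}$, then (2) gives the third. Otherwise the third follows from $\kappa_{ju}>\frac56\kappa_{uv}$.

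*Case 2: $\kappa_{ku}<\frac56\kappa_{uv}$.* By (a), $\kappa_{kv}=\kappa_{uv}$. Hence $w_k\ge\kappa_{kv}-w_v=w_u$. Since $v$ is not a witness, $\kappa_{jv}>\kappa_{kv}=\kappa_{uv}$. Applying (2) to the triple $v,j,u$ gives the third inequality. Applying it to $v,j,k$ gives $\kappa_{jk}\ge\frac56\kappa_{jv}>\kappa_{ku}$. The second inequality is now immediate if $\kappa_{ju}\le\kappa_{ku}$, and follows from (2) otherwise.

This proves (3). Using (b) on $j,u,v$, then (3) and (c), we find
$$\frac{w_j}{\mu}\le\kappa_{ju}+\frac{w_u}{\kappa_{uv}}(\kappa_{jv}-\kappa_{ju})\le\kappa_{jk}+\frac{\kappa_{ku}+w_u}{5}\le\kappa_{jk}+\frac{w_k+2w_u}{5}\le\kappa_{jk}+w_k.\qquad∎$$

**Lemma 5.** *For each edge put $\delta_{ij}=e^{(\Delta_{ij}-p_i-p_j)/R}$. Then every triangle $\{i,j,k\}$ of $G$ satisfies*
$$\delta_{jk}\le e^{1/n}(\delta_{ij}+\delta_{ik}).$$

**Proof.** We show by induction that triangles among the first $r$ taxa satisfy the inequality with the factor $\mu=e^{r/n^2}$. Let $b$ be the next taxon and $S$ its clique of earlier neighbors. We may assume $|S|\ge2$. Suppose for the moment that (1) is evaluated exactly. For distinct $i,j\in S$ put
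$$\kappa_{ij}=e^{(\Delta_{ij}-\Delta_{bi}-\Delta_{bj})/R},\qquad w_i=e^{(p_i-p_b-\Delta_{bi})/R}.$$

We check the hypotheses of Lemma 4. On a triple $i,j,k$, the values $R\ln\kappa$ are the three sums of $\Delta$ on $\{b,i,j,k\}$, shifted by a common constant. Since $e^{8/44}<6/5$, Lemma 3 gives (a). The numbers $w_i\kappa_{jk},\,w_j\kappa_{ik},\,w_k\kappa_{ij}$ are proportional to $\delta_{jk},\,\delta_{ik},\,\delta_{ij}$, so the induction hypothesis gives (b). Formula (1) says that $\min_{i\ne j}(w_i+w_j)/\kappa_{ij}=1$, which is (c).

On a new triangle $\{b,j,k\}$, the numbers $\delta_{jk},\,\delta_{bk},\,\delta_{bj}$ are proportional to $\kappa_{jk},\,w_j,\,w_k$. By (c) and Lemma 4, all three inequalities on this triangle hold with the factor $\mu$. Rounding $p_b$ multiplies the $w_i$ by a common number between $e^{-1/n^2}$ and $e^{1/n^2}$, which raises the factor to at most $e^{(r+1)/n^2}$. ∎

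### 3.4. Performance guarantee

**Theorem 1.** *For every instance of the triangulated nearest tree problem, the algorithm runs in polynomial time and returns an additive matrix with error at most*
$$(89+88\ln n)\,\varepsilon_0\le(89+88\ln n)\,\mathrm{OPT}.$$

**Proof.** We may assume $\varepsilon_0>0$. Let $ij$ be an edge and $P$ a simple path from $i$ to $j$ with $m$ edges. If $m\ge2$, Lemma 1 gives an interior vertex of $P$ adjacent to both $i$ and $j$. Splitting $P$ there and applying Lemma 5, induction on $m$ yields
$$\delta_{ij}\le e^{(m-1)/n}\sum_{xy\in P}\delta_{xy}\le e\,n\max_{xy\in P}\delta_{xy}.$$
Taking logarithms gives $U_{ij}\ge\Delta_{ij}-p_i-p_j-L$. The one-edge path gives $U_{ij}\le\Delta_{ij}-p_i-p_j$. Hence
$$\Delta_{ij}+L\le D_{ij}\le\Delta_{ij}+2L.\tag{4}$$

On each clique, concatenating paths shows that $U_{ij}\le\max(U_{ik},U_{kj})$. Up to a constant, $U$ is therefore an ultrametric there, and it satisfies the four-point condition. Passing from $U$ to $D$ adds the same amount to all three sums. By (4), $D$ is positive, and on each triangle
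$$D_{ij}\le\Delta_{ik}+\Delta_{kj}+2L\le D_{ik}+D_{kj}.$$
So $D$ is additive on every clique, and Step 4 is valid. By (4) the error is at most $\varepsilon_0+2L$. ∎

## 4. COVERS WITH BOUNDED OVERLAP

The loss in Lemma 2 is proportional to the height of the junction tree. When the overlap is bounded, large portions of the clique tree can be handled by exhaustive search, and this reduces the height. The cliques themselves may be arbitrarily large.

**Theorem 2.** *For each fixed $s$, there is a polynomial time $O(\log n/\log\log n)$-approximation algorithm for the triangulated nearest tree problem on graphs of overlap at most $s$.*

**Proof.** We may assume $\varepsilon_0>0$. By Theorem 1, one of the first $O(\log\log n)$ values $\varepsilon=2^j\varepsilon_0$ satisfies $\mathrm{OPT}\le\varepsilon\le2\,\mathrm{OPT}$. We try them all and keep the best result, so assume $\varepsilon$ is such a value. Let $q=\max(2,\lceil\sqrt{\ln n}\,\rceil)$.

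*A shallow junction tree.* Root a clique tree, and suppose it has $N$ nodes. The nodes with more than $N/q$ descendants (counting themselves) form a connected set containing the root, which we call a *piece*. Remove this piece and apply the same rule to each remaining subtree, with $N$ replaced by its size. The recursion has at most $1+\log_q n$ levels. Each node has fewer than $q$ children in its own piece.

For a piece $P$, let its *hub* $B_P$ be the union of the sets $K\cap K'$, where $K\in P$ and $K'$ is the parent of $K$. By the junction tree property, for $K\in P$ the set $K\cap B_P$ consists of the taxa that $K$ shares with its parent or with a child in $P$. Hence $|K\cap B_P|\le sq$.

Form a new rooted tree whose bags are the hubs and the maximal cliques. The parent of a clique is the hub of its piece. The parent of $B_P$ is the former parent of the top clique of $P$, if there is one.

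This is a junction tree. If a taxon lies in $K\in P$ and in its former parent, then it lies in $B_P$, which is adjacent to both. Also, each taxon of $B_P$ lies in a child of $B_P$. The height is $h\le2(1+\log_q n)$.

*Trees on the bags.* On each maximal clique, the 3-approximation algorithm of Agarwala *et al.* (1999) gives a tree with error at most $3\varepsilon$.

For a hub $B_P$, list for each $K\in P$ all additive matrices on $K\cap B_P$ whose entries are multiples of $\varepsilon$ within $3\varepsilon$ of $d$. Each list has at most $7^{s^2q^2}=n^{O(s^2)}$ members. We want one member of each list, with adjacent choices agreeing on shared taxa.

Such a selection exists. Root an optimal tree and round the depth of every node down to a multiple of $\varepsilon$. This changes each distance by at most $2\varepsilon$, and the restrictions of the rounded tree form a selection. Dynamic programming over $P$ therefore finds one in polynomial time. Lemma 2 with $x=0$ turns it into a tree on $B_P$ with error at most $3\varepsilon$ on each $K\cap B_P$.

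*Gluing.* Every edge of the new junction tree joins a hub $B_P$ to a maximal clique, and their intersection lies in $K\cap B_P$ for some $K\in P$. The two trees thus differ there by at most $6\varepsilon$. Lemma 2 gives a tree with error at most $3\varepsilon+30\varepsilon h$, which is $O(\mathrm{OPT}\cdot\log n/\log\log n)$. ∎

## 5. LOWER BOUNDS

We construct a clique tree along which the data ask one internal edge to grow by a unit at each level. It can grow in all children of a node simultaneously only if a given formula is satisfiable. Otherwise it fails to grow along some branch, and the shortfall accumulates.

### 5.1. A satisfiability problem

**Definition 4.** *A* **two-sided formula** *has a set $X$ of symbols, including $0$ and $1$, and clauses $(x,y;z,w)$ with $x\ne y$ and $z\ne w$. A* **solution** *is a pair of maps $\alpha,\beta:X\to\{0,1\}$, each fixing $0$ and $1$, such that every clause has $\alpha(x)=\alpha(y)$ or $\beta(z)=\beta(w)$.*

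**Lemma 6.** *A 3SAT instance can be converted in polynomial time into a two-sided formula of linear size that has a solution if and only if the instance is satisfiable. Its number of clauses $m$ satisfies $m\ge2|X|$.*

**Proof.** Use one symbol for each literal and one for each 3SAT clause. For each symbol $x\notin\{0,1\}$, the clauses $(x,0;x,1)$ and $(x,1;x,0)$ express that $\alpha(x)=\beta(x)$. The clauses $(x,0;\bar x,0)$ and $(x,1;\bar x,1)$ then express that opposite literals have opposite values.

For a 3SAT clause $\ell_1\vee\ell_2\vee\ell_3$ with symbol $y$, add $(y,\ell_1;y,\ell_2)$ and $(y,1;\ell_3,1)$. Some value of $y$ satisfies both exactly when one of the three literals is true. There are $2(|X|-2)$ clauses of the first kind and at least four others. ∎

### 5.2. The construction

Fix such a formula and an integer $t\ge1$. Take the complete $m$-ary tree with levels $0,\dots,t$, and index the children of each node by the clauses. Each node $\nu$ has its own *new* taxa $a_x$ and $b_x$, for $x\in X$.

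A child indexed by $(x,y;z,w)$ also *inherits* the four taxa $a_x,a_y,b_z,b_w$ of its parent. Within the child we call them $a_0^-,a_1^-,b_0^-,b_1^-$, respectively. The new and inherited taxa of $\nu$ form a clique $K_\nu$, with an $a$-side and a $b$-side. The union $G$ of these cliques is triangulated by Lemma 1. It has overlap four, and
$$m^t\le n\le m^{t+2}.\tag{5}$$

For $\nu$ at level $\ell$, define a *reference tree* on $K_\nu$. It has two nodes $u$ and $v$, joined by an edge of weight $t+\ell$. Each $a_x$ is joined to $u$, and each $b_x$ to $v$, by an edge of weight $2t$. For $i=0,1$, the inherited taxon $a_i^-$ is joined to the midpoint of $[u,a_i]$ by an edge of weight $t$, and $b_i^-$ is joined in the same way to the midpoint of $[v,b_i]$.

For each pair in $K_\nu$ containing a new taxon, let $d$ be its distance in the reference tree. A pair of inherited taxa keeps the value assigned at the parent. Values of $d$ within one side are thus at most $4t$, and values between the sides are at least $5t$.

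**Lemma 7.** *If the formula has a solution, then $\mathrm{OPT}\le3$.*

**Proof.** Let $\alpha,\beta$ be a solution. Working from the root down, we give each node a *surplus* $\sigma\in\{0,1\}$ and a tree on its clique. The root has surplus $0$.

At a node of level $\ell$, join $u$ and $v$ by an edge of weight $t+\ell+\sigma$. Join $u$ to nodes $u_0,u_1$, and $v$ to nodes $v_0,v_1$, by edges of weight $1-\sigma$. Attach $a_x$ to $u_{\alpha(x)}$ so that it is at distance $2t$ from $u$. Attach $b_x$ to $v_{\beta(x)}$ in the same way.

Consider the subtree on the four taxa that a child inherits. Its leaf edges have weight $2t$ or $2t-1$. If $\sigma=1$, its internal edge has weight $t+\ell+1$. If $\sigma=0$, that weight is $t+\ell$ plus the number of true equalities in the child's clause, which is one or two. In both cases the weight is $t+(\ell+1)+\sigma'$ with $\sigma'\in\{0,1\}$, and we take $\sigma'$ as the child's surplus.

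In the child's tree, attach $a_i^-$ to $[u,a_i]$ at distance $t$ from $u$. Give its edge weight $t$ or $t-1$, so that its distance from $u$ equals the weight of its leaf edge in the inherited subtree. Treat $b_i^-$ likewise. The paths to $a_0$ and $a_1$ separate at $u$, and those to $b_0$ and $b_1$ separate at $v$. Hence parent and child induce the same distances on their shared taxa.

These trees differ from $d$ by at most $3$ on pairs within a side, and by at most $2$ on pairs between the sides. Corollary 1 completes the proof. ∎

**Lemma 8.** *If the formula has no solution, then $\mathrm{OPT}\ge t/4$.*

**Proof.** Suppose $D$ is additive with error $\eta<t/4$. Write
$$M(a,a';b,b')=\tfrac12\,(D_{ab}+D_{a'b'}-D_{aa'}-D_{bb'}),$$
and let $M_\nu=M(a_0,a_1;b_0,b_1)$, using the new taxa of $\nu$. If $\nu$ has level $\ell$, then
$$|M_\nu-(t+\ell)|\le2\eta.\tag{6}$$

Fix $\nu$. For distinct $a,a'$ on its $a$-side and distinct $b,b'$ on its $b$-side, the sum $D_{aa'}+D_{bb'}$ is at most $8t+2\eta$. The other two sums are at least $10t-2\eta$, so they are equal. It follows that $D_{ab}=f(a)+g(b)$ on $K_\nu$, for suitable functions $f$ and $g$. Put
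$$A(a,a')=\tfrac12\big(f(a)+f(a')-D_{aa'}\big),\qquad B(b,b')=\tfrac12\big(g(b)+g(b')-D_{bb'}\big).$$
Then $M(a,a';b,b')=A(a,a')+B(b,b')$.

Apply the four-point condition to three taxa of the $a$-side and one of the $b$-side, and vice versa. This gives:

$(*)$ *On any three taxa of one side, the smallest value of $A$ (or of $B$) is attained at least twice.*

Suppose $\nu$ is not the root. For a new taxon $b$,
$$2\big(A(a_0,a_0^-)-A(a_0,a_1)\big)=D_{a_0^-b}-D_{a_1b}-D_{a_0a_0^-}+D_{a_0a_1}\ge2t-4\eta>0.$$
Similarly $A(a_1,a_1^-)>A(a_0,a_1)$. Two applications of $(*)$ give $A(a_0^-,a_1^-)=A(a_0,a_1)$. The same holds for $B$, so
$$M_\nu=M(a_0^-,a_1^-;b_0^-,b_1^-).\tag{7}$$

Now suppose $\nu$ is not a leaf. Set $\alpha(x)=0$ if $x=0$ or $A(a_0,a_x)>A(a_0,a_1)$, and set $\alpha(x)=1$ otherwise. By $(*)$, $\alpha(x)\ne\alpha(y)$ implies $A(a_x,a_y)\le A(a_0,a_1)$. Define $\beta$ from $B$ in the same way.

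Both maps fix $0$ and $1$, and they do not form a solution. So some clause $(x,y;z,w)$ has $\alpha(x)\ne\alpha(y)$ and $\beta(z)\ne\beta(w)$. By (7), the corresponding child $\nu'$ satisfies
$$M_{\nu'}=A(a_x,a_y)+B(b_z,b_w)\le M_\nu .$$
Following such children from the root to level $t$ and using (6), we get $2t-2\eta\le t+2\eta$. This contradicts $\eta<t/4$. ∎

### 5.3. Hardness of approximation

The Exponential Time Hypothesis (ETH) implies that 3SAT instances with $m$ clauses cannot be decided in time $2^{o(m)}$ (Impagliazzo *et al.*, 2001).

**Theorem 3.** *Consider the triangulated nearest tree problem on graphs of overlap four.*

1. *For every constant $C$, it is NP-hard to approximate within a factor of $C$.*
2. *Under ETH, no polynomial time algorithm achieves the ratio $\ln n/(25\ln\ln n)$ for all large $n$.*

**Proof.** By Lemmas 6–8, any ratio below $t/12$ decides 3SAT. For the first statement, take a constant $t>12C$. The instance has polynomial size by (5).

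For the second, take $t=\lceil\sqrt m\,\rceil$. By (5), $\ln n\le(t+2)\ln m$ and $\ln\ln n\ge\frac12\ln m$. The stated ratio is then at most $2(t+2)/25$, which is below $t/12$ for large $m$. An algorithm polynomial in $n$ would decide 3SAT in time $2^{O(\sqrt m\log m)}$. ∎

Finally, we restate the results in terms of the merging step of DCM.

**Corollary 2.** *Suppose a weighted tree is given on each maximal clique of a triangulated graph, and we seek a weighted supertree minimizing the largest change to any distance in any given tree. Theorems 1 and 2 hold for this problem with their ratios increased by $2$. Theorem 3 holds with $33$ in place of $25$.*

**Proof.** Let $\mathrm{OPT}'$ be the optimum. Read each $d_{ij}$ from any given tree containing $i$ and $j$. Then $\mathrm{OPT}\le\mathrm{OPT}'$, and each given tree is within $2\,\mathrm{OPT}'$ of $d$. This proves the upper bounds.

For the lower bounds, use the reference trees of Section 5.2. Each is within $1$ of $d$, and each $d_{ij}$ is a distance in one of them. Hence $\mathrm{OPT}'\le4$ if the formula has a solution, and $\mathrm{OPT}'\ge t/4$ otherwise. The proof of Theorem 3 now applies with $t/16$ in place of $t/12$. ∎

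## 6. RELATED WORK

The closest earlier results concern the two extremes described in the introduction. For complete matrices, Agarwala *et al.* (1999) gave the ratio $3$ and showed that ratios below $9/8$ are NP-hard. Cohen-Addad *et al.* (2021) obtained a constant ratio for the total error. For partial matrices, Farach *et al.* (1995) proved that exact completion is NP-complete, and Guénoche *et al.* (2004) identified classes of exact instances solvable in polynomial time. We know of no earlier approximation guarantee for general triangulated graphs, and of no earlier superconstant lower bound for them.

We do not claim Corollary 1 as new. It is the weighted analogue of the merger in Huson *et al.* (1999), and parallels the completion theorems on triangulated graphs for positive definite matrices (Grone *et al.*, 1984) and Euclidean distances (Bakonyi and Johnson, 1995). Putinar and Vishwakarma (2026) study completion for hyperbolic distances. Positive semidefinite matrices and squared Euclidean distance matrices form convex cones, so fitting them to noisy entries is a convex problem. For trees, Theorem 3 separates the noisy problem from the exact one.

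Several ingredients of our algorithms are borrowed. Subtracting depths and taking minimax paths is the construction of Gromov (1987) and Agarwala *et al.* (1999), who use a root whose distance to every taxon is known. The exponential form of the four-point condition in Lemma 5 is, up to the factor $e^{1/n}$, the strong hyperbolicity inequality of Nica and Špakula (2016). The map $f$ in Lemma 2 is an elementary case of the stability of injective hulls (Lang *et al.*, 2013). The new step in Theorem 1 is to construct a suitable root when no taxon is adjacent to all others.

Another line of work assumes that the unreliable distances are the long ones. Mossel (2007) and Daskalakis *et al.* (2011) recover forests under this assumption, and Boix-Adserà *et al.* (2021) fit tree models in which every node is observed. In our problem the missing entries are unconstrained, and Theorem 3 makes no claim about that setting.

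Two questions remain open. One is whether the ratio $O(\log n/\log\log n)$ can be achieved without a bound on the overlap. The other is whether overlap three admits a constant ratio. Our reduction needs two shared taxa at each end of an internal edge, and so does not apply there.
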